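# Asymptotic Optimality without Sample Splitting: Dimension-Free Oracle Inequalities for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Hold-out validation competes with learning algorithms trained on part of the data. Guarantees relative to the same algorithms trained on all of the data have required structure such as linearity, Lipschitz continuity or stability. We remove this requirement in Gaussian regression, with a fixed design or a random design of known law. For $M$ arbitrary measurable candidates, we construct an estimator whose error is within a factor $1+\varepsilon$ of the best high quantile of their errors, down to the parametric level. Asymptotic optimality follows when the best loss is sufficiently concentrated and of larger order than $(\log M)/n$.

For fixed designs we also determine how much confidence must be lost. A candidate that fails with probability $\delta$ can be matched with failure probability $\sqrt{M\delta}$, and no better, up to logarithms of $1/\delta$. Consequently, the $p$-th moment minimax risk of a finite union has a dimension-free bound in terms of the $p'$-th moment minimax risks of its parts if $p'>2p$, but not if $p'<2p$.

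## 1 Introduction

Each choice of architecture, penalty or stopping time defines a different learning algorithm, and one would like to do as well as the best of them. The classical form of this goal is asymptotic optimality: the loss of the final estimator, divided by the smallest loss among the candidates, should be at most $1+o_p(1)$. We review three lines of work on this goal and then state the question that they leave open.

The first line relies on sample splitting. Once $M$ candidates have been trained, an independent sample of size $n$ allows them to be combined at a cost of order $(\log M)/n$ in squared loss (Tsybakov, 2003; see also Wegkamp, 2003; van der Vaart et al., 2006). The algorithms may be arbitrary, but the benchmark is their performance on the training part alone. Lecué and Mitchell (2012) treat retraining on the whole sample under a stability condition. Luo and Barber (2024) show that black-box tests comparing algorithms at sample size $n$ have little power unless many times $n$ observations are available.

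The second line uses the same data for training and tuning, and restricts the candidates to be linear or affine. Li (1987) proved asymptotic optimality of Mallows' criterion. For a fixed number of candidates, his key condition is $n\xi_n\to\infty$, where $\xi_n$ is the smallest risk. Oracle inequalities with remainder of order $(\log M)/n$ were obtained by Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018). Peng (2026) studies further aggregation problems for affine estimators.

The third line, which is closest to ours, allows nonlinear candidates. Baraud et al. (2014) pose the problem of choosing among arbitrary estimators with the data that produced them. Their bound charges each candidate for the dimension of a linear space that approximates its output, and this charge can be much larger than its risk. Bellec and Zhang (2021) analyze Stein's unbiased risk estimate for Lipschitz candidates. Their remainder is polynomial in $M$ and depends on the Jacobians of the candidates.

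To our knowledge, it has remained open whether Li's conclusion can be reached under Li's condition when nothing is assumed about how the candidates depend on the data. The standard device, splitting a Gaussian observation into two noisier copies (Nemirovski, 2000), does not answer this question. In dimension $n$, Gaussian laws whose variances differ by a factor $1+s$ are nearly singular when $s\sqrt n$ is large. For an arbitrary candidate, only $s=O(n^{-1/2})$ is therefore safe, and the validation copy then resolves losses only down to order $n^{-1/2}$.

We give a positive answer when the losses are concentrated, as they are in Li's setting. It follows from a finite-sample inequality that assumes only measurability of the candidates. We also show that the corresponding inequality between expected losses is false, and we identify the exact exponent in the loss of confidence.

Besides Nemirovski's device, the proofs use estimation by pairwise tests (Birgé, 2006) and comparison across scales (Lepskii, 1991). The fact that a small simulated batch resembles a real one also underlies sample amplification (Axelrod et al., 2020). The new step is to show that an accurate algorithm can be rounded so that, near the truth, it no longer depends on the last part of its own training data.

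Section 2 describes the model, Section 3 states and interprets the results, and Section 4 concludes. Examples and proofs are in the appendices.

## 2 Preliminaries

We observe
$$Y_i=\theta(X_i)+\sigma Z_i,\qquad i=1,\dots,n,$$
where $\sigma>0$ is known and the $Z_i$ are independent standard normal variables. We consider two designs.

* **Fixed design.** We identify $\theta$ with its vector of values. The parameter set is $\mathcal K=\mathbb R^n$, and $\|v\|^2=n^{-1}\sum_i v_i^2$.
* **Random design.** The $X_i$ are i.i.d. with a known law $\nu$ on $\mathbb R^d$, independently of the noise. The parameter set $\mathcal K$ consists of the functions bounded in absolute value by a known $B$, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

Let $\Lambda$ be a set of $M\ge2$ hyperparameters. For $\lambda\in\Lambda$, the candidate $f_\lambda$ is a measurable map from samples of size $n$ to $\mathbb R^n$ or $L^2(\nu)$, respectively. We may evaluate it on any sample. Its loss, when trained on all $n$ observations, is $L(\lambda)=\|f_\lambda-\theta\|^2$. Define
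$$q_\lambda(\theta,\delta)=\min\{r\ge0:\ P_\theta(\|f_\lambda-\theta\|>r)\le\delta\},\qquad q(\theta,\delta)=\min_{\lambda\in\Lambda}q_\lambda(\theta,\delta).$$

Our estimators may use auxiliary randomness. We write $\Phi$ for the standard normal distribution function. Unless stated otherwise, constants $C$ are absolute in the fixed design and depend only on $B/\sigma$ in the random design.

## 3 Theoretical Results

### 3.1 Optimality Relative to the Full Sample

Our main result holds in both designs.

**Theorem 1.** *There is a constant $C$ with the following property. Let $\varepsilon,\alpha\in(0,1)$ and $b=C\varepsilon^{-4}\log\{M/(\varepsilon\alpha)\}$. For any candidates there is an estimator $\hat f$ such that, for every $\theta\in\mathcal K$,*
$$P_\theta\Big[\|\hat f-\theta\|\le(1+\varepsilon)\max\big\{q(\theta,e^{-b}),\ \sigma\sqrt{b/n}\big\}\Big]\ge1-\alpha. \tag{1}$$

The number $b$ does not depend on $n$, and the estimator is told neither the best candidate nor its accuracy. For example, suppose that $f_\lambda$ has error at most $r_\lambda\ge\sigma\sqrt{b/n}$ with probability $1-e^{-b}$ on an arbitrary set $\Theta_\lambda$. Then a single estimator has error at most $(1+\varepsilon)r_\lambda$ with probability $1-\alpha$ on every $\Theta_\lambda$.

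Now let $n\to\infty$ with $\sigma$ and $B$ fixed. The candidates and their number may change with $n$. Let $\Theta_n\subset\mathcal K$, and let $\xi_n(\theta)$ be non-random numbers representing the size of the best loss.

**Assumption 1.** $\inf_{\theta\in\Theta_n}n\xi_n(\theta)/\log M\to\infty$.

For bounded $M$ this is Li's condition. In general, it asks that $\xi_n$ dominate the cost $(\log M)/n$ of combining $M$ fixed functions.

**Assumption 2.** For every $\gamma>0$ and $k>0$, and all sufficiently large $n$,
$$\sup_{\theta\in\Theta_n}\min_{\lambda\in\Lambda}P_\theta\{L(\lambda)>(1+\gamma)\xi_n(\theta)\}\le M^{-k}.$$

For bounded $M$, this says only that some candidate has loss at most $\{1+o_p(1)\}\xi_n$. The other candidates are unrestricted. Appendix A gives examples.

**Theorem 2.** *Under Assumptions 1 and 2, let $\hat f_n$ be the estimator of Theorem 1 with $\varepsilon=\alpha=1/k_n$, where the integers $k_n$ diverge slowly enough. Then, for every $\gamma>0$,*
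$$\sup_{\theta\in\Theta_n}P_\theta\{\|\hat f_n-\theta\|^2>(1+\gamma)\xi_n(\theta)\}\to0.$$
*In particular, suppose that $M$ is fixed and that, uniformly on $\Theta_n$, each $L(\lambda)/R_n(\lambda,\theta)$ tends to one in probability, for non-random numbers with $n\min_\lambda R_n(\lambda,\theta)\to\infty$. Then, uniformly on $\Theta_n$,*
$$\frac{\|\hat f_n-\theta\|^2}{\min_{\lambda\in\Lambda}L(\lambda)}\le1+o_p(1). \tag{2}$$

The denominator in (2) uses the whole sample, and nothing is assumed about the candidates at other sample sizes or noise levels.

### 3.2 The Necessary Loss of Confidence

In (1), the benchmark has a higher confidence level than the conclusion. Our next result determines how large such a gap must be.

**Theorem 3.** *Consider the fixed design. Let $0<\delta\le1/M$ and $\ell=\log(4/\delta)$.*

*(i) For any candidates there is a selector $\hat\lambda$ such that, for every $\theta$,*
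$$P_\theta\Big[\|f_{\hat\lambda}-\theta\|>C\ell\max\{q(\theta,\delta),\sigma/\sqrt n\}\Big]\le C\ell\sqrt{M\delta}.$$

*(ii) For infinitely many $n$, there are $M$ candidates and a finite set $\Theta$ on which $q(\theta,\delta)=0$, such that every estimator $\hat f$ satisfies*
$$\max_{\theta\in\Theta}P_\theta\Big\{\|\hat f-\theta\|\ge\sigma\sqrt{(\log n)/n}\Big\}\ge\frac{\sqrt{M\delta}}{12\ell}.$$

By (ii), the square root cannot be avoided by enlarging the radius in (i) by any factor depending only on $M$ and $\delta$.

The same exponent determines which moments can be compared. For $p\ge1$, let
$$\mathcal M_p(\Theta)=\inf_{\hat f}\sup_{\theta\in\Theta}\big(E_\theta\|\hat f-\theta\|^p\big)^{1/p}.$$

**Theorem 4.** *Consider the fixed design and $p,p'\ge1$. If $p'>2p$, there is a constant $C=C(p,p',M)$ such that, for all $n$ and all nonempty $\Theta_1,\dots,\Theta_M\subset\mathbb R^n$,*
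$$\mathcal M_p\Big(\bigcup_\lambda\Theta_\lambda\Big)\le C\Big\{\max_\lambda\mathcal M_{p'}(\Theta_\lambda)+\frac{\sigma}{\sqrt n}\Big\}. \tag{3}$$
*If $p'<2p$, no such constant exists, even for $M=2$.*

Taking $p=p'=2$ rules out any general inequality $E\|\hat f-\theta\|^2\le C\min_\lambda EL(\lambda)+C\sigma^2/n$, even for two candidates. This is why Theorem 1 is stated in terms of quantiles.

### 3.3 Stability Interpretation

Suppose that a candidate is within $r$ of $\theta$ with very high probability. Replace the last fraction $s\asymp\sigma^2/(nr^2)$ of its data by data simulated from a parameter within $O(r)$ of $\theta$. The likelihood ratio has bounded second moment, so the output is still very likely to be within $r$ of $\theta$. Accuracy thus forces a local form of stability.

This stability can be checked at every hypothetical parameter using only the first part of the data. The parameters that pass form small, well separated clusters. There may be very many clusters, and the last part of the data may be needed to find the right one, which is why it cannot simply be held out. However, each candidate has at most one cluster near the truth. The centers of these nearby clusters do not depend on the last part of the data, so that part can also be used to compare them.

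## 4 Conclusion

Asymptotic optimality relative to algorithms trained on the whole sample does not require linearity, smoothness or assumed stability. It suffices that the best loss be concentrated and exceed the parametric level. In the fixed design, the cost of this generality is a square root in the failure probability.

Our estimators search over a countable set, and we make no claim of computational efficiency. They use the noise level and, in the random design, the law of the covariates. Removing these requirements, finding the best dependence on $\varepsilon$ in Theorem 1, and deciding the case $p'=2p$ of Theorem 4 remain open.

## Appendix A. Examples for Verifying Assumption 2

### A.1 Lipschitz Candidates

In the fixed design, suppose that each $f_\lambda$ is a $K$-Lipschitz function of $Y$. This holds with $K=1$ for the fitted values of least squares with a convex penalty or constraint. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives
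$$P_\theta\big\{\sqrt{L(\lambda)}>\sqrt{E_\theta L(\lambda)}+x\big\}\le\exp\{-nx^2/(2K^2\sigma^2)\}.$$
For bounded $K$ and $\xi_n=\min_\lambda E_\theta L(\lambda)$, Assumption 1 therefore implies Assumption 2. Moreover, (1) shows that, with probability at least $1-\alpha$,
$$\|\hat f-\theta\|\le(1+\varepsilon)\sqrt{\xi_n}+C(1+K)\sigma\varepsilon^{-2}\sqrt{\log\{M/(\varepsilon\alpha)\}/n}.$$
The remainder is logarithmic in $M$ and involves the candidates only through $K$.

### A.2 Misspecified Models

In either design, let $M$ be bounded. Suppose that, uniformly on $\Theta_n$, some candidate satisfies $\|f_\lambda-f_n^*\|=o_p(\|f_n^*-\theta\|)$ for a non-random $f_n^*$, which may depend on $\theta$. This describes a model, such as a trained network, whose approximation error dominates its estimation error. The triangle inequality gives Assumption 2 with $\xi_n=\|f_n^*-\theta\|^2$. The training map need not be continuous.

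## Appendix B. Proof of Theoretical Results

### B.1 Notation and Supporting Lemmas

Rescale so that $\sigma=1$, and write $|v|=\sqrt n\|v\|$, with associated inner product $\langle\cdot,\cdot\rangle$. In the fixed design this is the Euclidean norm, and $Y\sim N(\theta,I_n)$. Balls $\mathbb B(x,r)$ are closed and refer to this norm. Random elements of $L^2(\nu)$ are taken in jointly measurable versions.

**Reduction to a countable set.** Fix an enumerated dense subset $\mathcal D$ of $\mathcal K$. Whenever we choose from a subset of $\mathcal D$ or $\Lambda$, we take its first element, so all our choices are measurable.

In both designs the Kullback–Leibler divergence between $P_\theta$ and $P_{\theta'}$ is $|\theta-\theta'|^2/2$. By Pinsker's inequality, for every $\theta^*\in\mathcal K$ and $0<\delta\le1/2$ there is $\theta\in\mathcal D$ with
$$|\theta-\theta^*|\le\delta,\qquad \mathrm{TV}(P_\theta,P_{\theta^*})\le\delta,\qquad \sqrt n\,q(\theta,2\delta)\le\sqrt n\,q(\theta^*,\delta)+\delta. \tag{4}$$
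The last inequality follows from the first two.

Given $\delta$ and a number $a\ge1$, let $\lambda(\theta)$ minimize $q_\lambda(\theta,2\delta)$, and put $r(\theta)=\max\{\sqrt n\,q(\theta,2\delta),a\}$. Let $F_\theta$ be the set of samples on which $|f_{\lambda(\theta)}-\theta|>r(\theta)$. Then $P_\theta(F_\theta)\le2\delta$.

**The last fraction of the data.** For $s\in(0,1]$ we define a $\sigma$-field $\mathcal F_s$, the conditional law $Q_s^\theta$ of the sample given $\mathcal F_s$ under $P_\theta$, and a score $T_s$.

In the fixed design, let $U_t=tY+W_t$ for $t\in[0,1]$, where $W$ is an independent standard Brownian bridge in $\mathbb R^n$. Under $P_\theta$, the process $U_t-t\theta$ is a Brownian motion. Put
$$\mathcal F_s=\sigma(U_t:t\le1-s),\qquad Q_s^\theta=N(U_{1-s}+s\theta,\,sI_n),$$
$$V_s=(Y-U_{1-s})/s,\qquad T_s(c)=|V_s-c|^2.$$
Under $P_\theta$, the vector $V_s$ has law $N(\theta,I_n/s)$ and is independent of $\mathcal F_s$.

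In the random design, let $m=\lceil ns\rceil$, and let $\mathcal F_s$ be generated by the first $n-m$ observations. The law $Q_s^\theta$ keeps these observations and redraws the others from the model with parameter $\theta$. Put
$$T_s(c)=\frac nm\sum_{i>n-m}\{Y_i-c(X_i)\}^2.$$

In both cases $Q_s^\theta$ is known to the statistician for every $\theta$, and $\mathcal F_s$ increases as $s$ decreases. A *scale* is a number $\rho\in\{a,2a,4a,\dots\}$. At scale $\rho$ we always take $s=a^2/\rho^2$.

**Lemma 1.** *There is a constant $C_0\ge1$ such that the following hold for every $a\ge1$, every scale $\rho$ and all $\theta,\theta'\in\mathcal K$.*

*(i) If $|\theta-\theta'|\le8\rho$, then $Q_s^{\theta'}(A)\le e^{C_0a^2}Q_s^\theta(A)^{1/2}$ for every event $A$.*

*(ii) Let $t\ge1$ and $u=C_0t\rho/a$, and let $c,c'\in\mathcal K$ be $\mathcal F_s$-measurable. With $Q_s^\theta$-probability at least $1-2e^{-t^2}$,*
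$$\Big|T_s(c)-T_s(c')-\big(|c-\theta|^2-|c'-\theta|^2\big)\Big|\le u|c-c'|+u^2. \tag{5}$$

*Proof.* (i) By the Cauchy–Schwarz inequality, it suffices to bound the second moment of $dQ_s^{\theta'}/dQ_s^\theta$. In the fixed design it equals $\exp(s|\theta-\theta'|^2)\le e^{64a^2}$. In the random design it equals
$$\Big(\int e^{(\theta-\theta')^2}d\nu\Big)^m\le\exp\big(e^{4B^2}m|\theta-\theta'|^2/n\big)\le\exp\{e^{4B^2}(64a^2+4B^2)\},$$
where we used $m\le ns+1$.

(ii) In the fixed design, the left side of (5) is $2|\langle V_s-\theta,c-c'\rangle|$, and the Gaussian tail bound applies.

In the random design, $T_s(c)-T_s(c')$ is $n/m$ times a sum of $m$ conditionally independent copies of
$$\zeta=(c-c')(X)\{(c+c'-2\theta)(X)-2Z\}.$$
We have $nE\zeta=|c-\theta|^2-|c'-\theta|^2$. Also $mE|\zeta|^k\le k!\,vC^{k-2}/2$ for all $k\ge2$, with $v=Cm|c-c'|^2/n$. Under these moment bounds, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) places the sum within $t\sqrt{2v}+Ct^2$ of its mean with probability at least $1-2e^{-t^2}$. Multiply by $n/m$ and use $n/m\le\rho^2/a^2$. ∎

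Put $\eta=e^{-2C_0a^2}/(16a^2)$. By Lemma 1(i),
$$Q_s^\theta(A)\le\eta\ \text{ and }\ |\theta-\theta'|\le8\rho\quad\Longrightarrow\quad Q_s^{\theta'}(A)\le\frac1{4a}. \tag{6}$$
The next lemma is the rounding step.

**Lemma 2.** *For each $\lambda$ and each scale $\rho$, there is an $\mathcal F_s$-measurable map $c_{\lambda,\rho}$ from the ambient space to itself. It maps $\mathcal K$ into $\mathcal K$, satisfies $|c_{\lambda,\rho}(x)-x|\le6\rho$ for all $x$, and has the following property. If $\theta\in\mathcal D$, $r\le\rho$ and $Q_s^\theta(|f_\lambda-\theta|>r)\le\eta$, then $c_{\lambda,\rho}$ is constant on $\mathbb B(\theta,4\rho)$ and*
$$|c_{\lambda,\rho}(\theta)-\theta|\le r+\rho/a.$$

*Proof.* Let $S=\{\theta\in\mathcal D:Q_s^\theta(|f_\lambda-\theta|>\rho)\le\eta\}$. Suppose that $\theta,\theta'\in S$ and $2\rho<|\theta-\theta'|\le8\rho$. The event $A=\{|f_\lambda-\theta'|\le\rho\}$ then has $Q_s^\theta(A)\le\eta$ and $Q_s^{\theta'}(A)\ge1-\eta$, contradicting (6).

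Thus two points of $S$ are either within $2\rho$ or more than $8\rho$ apart. It follows that being within $2\rho$ is an equivalence relation on $S$, and that a ball of radius $4\rho$ meets at most one class.

For a class with first element $\theta_0$, let $\Pi$ be the metric projection onto the closed convex set $\mathcal K\cap\mathbb B(\theta_0,2\rho)$, which contains the class. Define the center of the class as
$$c=\int\Pi f_\lambda\,dQ_s^{\theta_0}\in\mathcal K.$$
For $\theta$ in the class, $|\Pi f_\lambda-\theta|\le\min\{|f_\lambda-\theta|,4\rho\}$. If also $Q_s^\theta(|f_\lambda-\theta|>r)\le\eta$, then (6) gives
$$|c-\theta|\le r+4\rho\,Q_s^{\theta_0}(|f_\lambda-\theta|>r)\le r+\rho/a.$$
Taking $r=\rho$ shows that the center is within $2\rho$ of every member of its class.

Let $c_{\lambda,\rho}(x)$ be the center of the class meeting $\mathbb B(x,4\rho)$ if there is one, and $x$ otherwise. This map has all the stated properties. ∎

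The last lemma is needed only for Theorem 3.

**Lemma 3.** *Let $Z,Z'$ be independent standard normal vectors, $G$ a Borel set and $e$ a unit vector. Let $x,\gamma>0$, $\tau\in(0,1)$ and $v=2\tau-\tau^2$. Let $A$ be the set of $z$ such that*
$$\langle z,e\rangle\ge x\qquad\text{and}\qquad P\{(1-\tau)z+\sqrt v Z'\in G\}\ge\tfrac12+\gamma.$$
*Then $P(Z\in A)\le\gamma^{-1}\Phi(-x\sqrt v)\,P(Z\in G)$.*

*Proof.* The vectors $N=(1-\tau)Z+\sqrt vZ'$ and $N'=\sqrt vZ-(1-\tau)Z'$ are independent and standard normal. The event $\{Z\in A,\ N\in G,\ \langle Z',e\rangle\le0\}$ has probability at least $\gamma P(Z\in A)$. It is contained in $\{N\in G,\ \langle N',e\rangle\ge x\sqrt v\}$, which has probability $P(Z\in G)\Phi(-x\sqrt v)$. ∎

### B.2 Proof of Theorem 1

It suffices to prove (1) with $1+6\varepsilon$ in place of $1+\varepsilon$. Put
$$t^2=\log\frac{22M^2}{\varepsilon\alpha},\qquad a=\frac{20C_0t}{\varepsilon^2},\qquad\delta=e^{-b}.$$
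For $C$ large enough, $a\le\sqrt b$ and $\delta\le\alpha\eta/8$. At scale $\rho$, the number $u$ in Lemma 1 equals $\varepsilon^2\rho/20$, and $\rho/a\le u$.

**Step 1: a confidence set.** Call a scale $\rho$ *relevant* for $(\theta,\lambda,\lambda')$ if
$$r(\theta)\le\rho\le4r(\theta)/\varepsilon\qquad\text{or}\qquad Q_s^\theta\big(\varepsilon\rho/4\le|f_\lambda-f_{\lambda'}|\le2\rho\big)\ge\tfrac12. \tag{7}$$
Let $\mathcal C$ be the set of $\theta\in\mathcal D$ that satisfy two conditions:

* **(C1)** $Q_s^\theta(F_\theta)\le\eta$ at every scale.
* **(C2)** For all $\lambda\ne\lambda'$ and every scale relevant for $(\theta,\lambda,\lambda')$, inequality (5) holds with $c=c_{\lambda,\rho}(\theta)$ and $c'=c_{\lambda',\rho}(\theta)$.

Fix $\theta\in\mathcal D$. Along increasing scales, $Q_s^\theta(F_\theta)$ is a nonnegative $P_\theta$-martingale with mean at most $2\delta$. By Doob's maximal inequality, (C1) fails with probability at most $2\delta/\eta\le\alpha/4$.

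Next fix $\lambda\ne\lambda'$. At most $3+\log_2(1/\varepsilon)$ scales satisfy the first condition in (7). By Markov's inequality, the second condition holds with probability at most
$$2P_\theta\big(\varepsilon\rho/4\le|f_\lambda-f_{\lambda'}|\le2\rho\big).$$
Any given value of $|f_\lambda-f_{\lambda'}|$ lies in at most $4+\log_2(1/\varepsilon)$ of these intervals. Hence the expected number of relevant scales is at most $11+3\log_2(1/\varepsilon)\le11/\varepsilon$.

Relevance is $\mathcal F_s$-measurable. By Lemma 1(ii), condition (C2) therefore fails with probability at most $(M^2/2)(11/\varepsilon)\,2e^{-t^2}=\alpha/2$. Thus
$$P_\theta(\theta\in\mathcal C)\ge1-3\alpha/4. \tag{8}$$

**Step 2: members of $\mathcal C$ are close.** We claim that
$$|\theta-\theta'|\le(1+\varepsilon)\{r(\theta)+r(\theta')\}\qquad\text{for all }\theta,\theta'\in\mathcal C. \tag{9}$$
Suppose not, and let $D=|\theta-\theta'|$. Then $r(\theta)+r(\theta')<(1-\varepsilon/2)D$. Since $D>a$, there is a scale with $D\le\rho<2D$, and at this scale $u\le\varepsilon D/10$. Write $\lambda=\lambda(\theta)$ and $\lambda'=\lambda(\theta')$.

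By (C1) and (6), the event $F_\theta\cup F_{\theta'}$ has probability at most $1/2$ under both $Q_s^\theta$ and $Q_s^{\theta'}$. Outside this event,
$$\varepsilon\rho/4\le\varepsilon D/2\le|f_\lambda-f_{\lambda'}|\le2D\le2\rho.$$
Hence $\lambda\ne\lambda'$, and $\rho$ is relevant for both $(\theta,\lambda,\lambda')$ and $(\theta',\lambda,\lambda')$.

By (C1) and Lemma 2, each of the maps $c_{\lambda,\rho}$ and $c_{\lambda',\rho}$ takes the same value at $\theta$ and at $\theta'$. Call these values $c$ and $c'$, and put $w=c'-c$. Lemma 2 also gives
$$|w-(\theta'-\theta)|\le r(\theta)+r(\theta')+2u\le(1-0.3\varepsilon)D.$$
Therefore $|w|\le2D$ and $\langle\theta'-\theta,w\rangle\ge0.3\varepsilon D^2$.

On the other hand, (5) holds at $\theta$ and at $\theta'$ with the same pair $c,c'$. Subtracting eliminates the scores and leaves
$$\langle\theta'-\theta,w\rangle\le u|w|+u^2\le0.21\varepsilon D^2.$$
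This contradiction proves (9).

**Step 3: one point is close to all of $\mathcal C$.** If $\mathcal C$ is empty, put $\hat f=0$. Otherwise choose $\theta_0\in\mathcal C$ with $r_0=r(\theta_0)\le2\inf_{\mathcal C}r$. Take the scale with $r_0/\varepsilon\le\rho<2r_0/\varepsilon$, and let
$$\mathcal C_0=\{\theta\in\mathcal C:r(\theta)\le\rho\}.$$
Every $\theta\in\mathcal C_0$ satisfies the first condition in (7), so $u\le\varepsilon r(\theta)/5$.

By (9), $\mathcal C_0$ has diameter at most $4\rho$. Hence, by Lemma 2, for each $\lambda\in\lambda(\mathcal C_0)$ the map $c_{\lambda,\rho}$ takes a single value $c_\lambda$ on $\mathcal C_0$. Let $\hat f$ minimize $T_s$ over these at most $M$ points.

Take $\theta\in\mathcal C_0$, and write $x=|\hat f-\theta|$ and $y=|c_{\lambda(\theta)}-\theta|$. By (C2) and the choice of $\hat f$, we have $x^2-y^2\le u(x+y)+u^2$, which implies $x\le y+2u$. Lemma 2 gives $y\le r(\theta)+u$. Thus
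$$|\hat f-\theta|\le(1+\varepsilon)r(\theta).$$
This applies in particular to $\theta_0$.

If $\theta\in\mathcal C\setminus\mathcal C_0$, then $r_0\le\varepsilon r(\theta)$, and (9) gives
$$|\hat f-\theta|\le|\hat f-\theta_0|+|\theta_0-\theta|\le(1+\varepsilon)\{2r_0+r(\theta)\}\le(1+5\varepsilon)r(\theta).$$
So $|\hat f-\theta|\le(1+5\varepsilon)r(\theta)$ for every $\theta\in\mathcal C$.

**Step 4: arbitrary parameters.** Given $\theta^*\in\mathcal K$, choose $\theta$ as in (4). By (8), we have $\theta\in\mathcal C$ with $P_{\theta^*}$-probability at least $1-3\alpha/4-\delta\ge1-\alpha$. On this event,
$$|\hat f-\theta^*|\le(1+5\varepsilon)\max\{\sqrt n\,q(\theta^*,\delta),a\}+7\delta.$$
Since $7\delta\le\varepsilon a$ and $a\le\sqrt b$, the theorem follows. ∎

### B.3 Proof of Theorem 2

Fix an integer $k\ge2$ and take $\varepsilon=\alpha=1/k$. Then $b\le C_k\log M$, where $C_k$ does not depend on $n$. By Assumptions 1 and 2, there is $n_k$ such that, for $n\ge n_k$ and $\theta\in\Theta_n$,
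$$\sigma^2b/n\le\xi_n(\theta),\qquad q(\theta,e^{-b})^2\le(1+1/k)\xi_n(\theta).$$
Theorem 1 gives $\|\hat f-\theta\|^2\le(1+1/k)^3\xi_n(\theta)$ with probability at least $1-1/k$. Any sequence $k_n\to\infty$ with $n_{k_n}\le n$ for large $n$ therefore proves the first statement.

For the second, take $\xi_n=\min_\lambda R_n(\lambda,\theta)$. Both assumptions hold, and $\min_\lambda L(\lambda)/\xi_n\to1$ in probability, uniformly on $\Theta_n$. ∎

### B.4 Proof of Theorem 3(i)

Take $a=1$, so that $s=\rho^{-2}$ and $\eta$ is an absolute constant. Define $h>0$ by
$$h^2=17+\log\{M/(\delta\ell^2)\}.$$
Since $\ell^2\le4/\delta$ and $2\le M\le1/\delta$, we have $16\le h^2\le C\ell$.

For $\theta\in\mathcal D$ and a scale $\rho$, put $Z_\rho^\theta=(V_s-\theta)/\rho$. Then $Y=U_{1-s}+s\theta+\sqrt sZ_\rho^\theta$. Under $P_\theta$, the vector $Z_\rho^\theta$ is standard normal and independent of $\mathcal F_s$. For $\tau\in(0,1)$ and $v=2\tau-\tau^2$, let
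$$K_{\rho,\tau}^\theta=N\big((1-\tau)Y+\tau(U_{1-s}+s\theta),\ svI_n\big).$$
This is the law obtained from the expression for $Y$ on replacing $Z_\rho^\theta$ by $(1-\tau)Z_\rho^\theta+\sqrt vZ'$, with $Z'$ a new standard normal vector. Define
$$w_{\lambda,\rho}^\theta(y)=\rho^{-1}\big\{c_{\lambda,\rho}(f_\lambda(y))-c_{\lambda(\theta),\rho}(f_{\lambda(\theta)}(y))\big\}.$$
For $|w|\ge4h^2$, let $\tau(w)\in(0,1)$ solve $2\tau-\tau^2=4h^2/|w|^2$.

Let $\mathcal C$ now be the set of $\theta\in\mathcal D$ that satisfy three conditions:

* **(D1)** $Y\notin F_\theta$, and $Q_s^\theta(F_\theta)\le\eta$ at every scale.
* **(D2)** $K_{\rho,\tau}^\theta(F_\theta)\le\Phi(-h-6/h)$ for all $\rho$ and $\tau$.
* **(D3)** There is no pair $(\lambda,\rho)$ for which $w=w_{\lambda,\rho}^\theta(Y)$ satisfies all of
$$4h^2\le|w|\le11h^2,\qquad K_{\rho,\tau(w)}^\theta\{y:w_{\lambda,\rho}^\theta(y)=w\}\ge\frac12+\frac1h,\qquad\langle Z_\rho^\theta,w\rangle\ge\frac{|w|^2}2-2|w|. \tag{10}$$

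**Step 1: coverage.** Fix $\theta\in\mathcal D$. By Doob's inequality, (D1) fails with probability at most $C\delta$.

For (D2), let $H$ be the supremum of $Q_{s'}^\theta(F_\theta)$ over rational $s'\in(0,1]$. Doob's inequality gives $P_\theta(H>x)\le2\delta/x$. Since $H\le1$, integration gives $E_\theta H\le2\delta\ell$.

The $\sigma$-fields $\mathcal G_\rho=\sigma(\mathcal F_s,Y)$ increase with $\rho$. Given $\mathcal G_\rho$, the vector $U_{1-\tau s}$ is normal with mean $(1-\tau)Y+\tau U_{1-s}$ and covariance $s\tau(1-\tau)I_n$. Hence, for rational $\tau$,
$$K_{\rho,\tau}^\theta(F_\theta)=E_\theta\{Q_{\tau s}^\theta(F_\theta)\mid\mathcal G_\rho\}\le E_\theta(H\mid\mathcal G_\rho).$$
The left side is continuous in $\tau$, so the bound holds for all $\tau$. A second application of Doob's inequality shows that (D2) fails with probability at most
$$\frac{2\delta\ell}{\Phi(-h-6/h)}\le C\delta\ell he^{h^2/2}\le Ch\sqrt{M\delta}.$$

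For (D3), fix $(\lambda,\rho)$ and condition on $\mathcal F_s$, so that $w_{\lambda,\rho}^\theta$ is a fixed function. A value $w$ satisfying (10) has a level set of positive Lebesgue measure, so there are only countably many such values. For each of them, apply Lemma 3 with $G$ equal to this level set, written in the variable $Z_\rho^\theta$, and with
$$e=w/|w|,\qquad x=|w|/2-2,\qquad\gamma=1/h,\qquad\tau=\tau(w).$$
Here $x\sqrt v=h-4h/|w|\ge h-1/h$. Summing over the disjoint level sets and taking expectations bounds the probability of (10) by
$$h\,\Phi(-h+1/h)\ P_\theta\big\{4h^2\le|w_{\lambda,\rho}^\theta(Y)|\le11h^2\big\}.$$

The rounding maps move points by at most $6\rho$. The last event therefore implies
$$4h^2-12\le|f_\lambda(Y)-f_{\lambda(\theta)}(Y)|/\rho\le11h^2+12.$$
The endpoints have ratio less than four, so this holds for at most two scales. Thus (D3) fails with probability at most
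$$2Mh\,\Phi(-h+1/h)\le CMe^{-h^2/2}\le C\ell\sqrt{M\delta}.$$
Altogether, $P_\theta(\theta\notin\mathcal C)\le C\ell\sqrt{M\delta}$.

**Step 2: members of $\mathcal C$ are close.** We claim that
$$|\theta-\theta'|<10h^2\max\{r(\theta),r(\theta')\}\qquad\text{for all }\theta,\theta'\in\mathcal C. \tag{11}$$
Otherwise there is a scale with $5h^2\le|\theta-\theta'|/\rho<10h^2$, and this scale is at least $\max\{r(\theta),r(\theta')\}$. Put
$$w=\rho^{-1}\big\{c_{\lambda(\theta'),\rho}(\theta')-c_{\lambda(\theta),\rho}(\theta)\big\}.$$
By (D1) and Lemma 2, $|w-(\theta'-\theta)/\rho|\le4$, so $4h^2\le|w|\le11h^2$. The same lemma shows that, for every $y\notin F_\theta\cup F_{\theta'}$,
$$w_{\lambda(\theta'),\rho}^\theta(y)=w,\qquad w_{\lambda(\theta),\rho}^{\theta'}(y)=-w.$$
By (D1), this includes $y=Y$.

Let $\tau=\tau(w)$, so that $v\le1/(4h^2)$ and $\tau\le v/(2-v)$. The distance between the means of $K_{\rho,\tau}^\theta$ and $K_{\rho,\tau}^{\theta'}$, in units of their common standard deviation, is
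$$\Delta=\frac{\tau|\theta-\theta'|}{\rho\sqrt v}\le h\,\frac{1+4/|w|}{1-v/2}\le h\,\frac{1+h^{-2}}{1-h^{-2}/8}\le h+\frac2h.$$
By the Neyman–Pearson lemma, an event of probability at most $\Phi(-z)$ under one of these laws has probability at most $\Phi(\Delta-z)$ under the other. By (D2), under either law $F_\theta\cup F_{\theta'}$ therefore has probability at most
$$\Phi(-h)+\Phi(-4/h)\le\frac12-\frac1h.$$
Here we used $h\ge4$, $\Phi(-h)\le0.3/h$, and $\Phi(-x)\le1/2-0.34x$ for $x\in[0,1]$.

The first two conditions in (10) thus hold for $\theta$ with $w$, and for $\theta'$ with $-w$. Moreover,
$$\langle Z_\rho^\theta,w\rangle+\langle Z_\rho^{\theta'},-w\rangle=\langle\theta'-\theta,w\rangle/\rho\ge|w|^2-4|w|.$$
So the third condition holds for at least one of them. This contradicts (D3) and proves (11).

**Step 3: the selector.** If $\mathcal C$ is empty, select any candidate. Otherwise choose $\hat\theta\in\mathcal C$ with $r(\hat\theta)\le2\inf_{\mathcal C}r$, and let $\hat\lambda=\lambda(\hat\theta)$. For every $\theta\in\mathcal C$, condition (D1) and (11) give
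$$|f_{\hat\lambda}-\theta|\le r(\hat\theta)+|\hat\theta-\theta|\le(2+20h^2)\,r(\theta).$$
Step 1 and (4) complete the proof. ∎

### B.5 Proof of Theorem 3(ii)

We first assume that $M$ is a power of two and prove the lower bound
$$\beta=\sqrt{M\delta}/(8\ell).$$
For general $M$, round down to a power of two and repeat a candidate. This loses at most a factor $\sqrt2$.

Let $n$ be a large multiple of $M/2$, and define $D>0$ by $ne^{-D^2/8}/(D\sqrt{2\pi})=\beta$. Then $D^2\sim8\log n$. Let $\Gamma$ be a binary matrix with $\log_2M$ rows whose columns are the $M/2$ vectors with first entry one, each repeated $2n/M$ times. Partition $\Theta=\{0,D\}^n$ into the $M$ sets
$$\Theta_\lambda=\{Dx:\ x\in\{0,1\}^n,\ \Gamma x=\lambda\bmod2\},$$
and let $f_\lambda(Y)$ be the point of $\Theta_\lambda$ nearest to $Y$.

**The candidates are accurate.** We use a truncated form of the union–Bhattacharyya bound of coding theory (Gallager, 1968). By reflection symmetry, $P_\theta(f_\lambda\ne\theta)$ is constant on $\Theta_\lambda$. Maximum likelihood minimizes the average error probability, so it suffices to exhibit some decoder for $\Theta_\lambda$ with error probability at most $\delta$.

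Let $A_i$ be the log likelihood ratio of the wrong value of coordinate $i$ to the correct one. These variables are independent with law $N(-D^2/2,D^2)$, so each has density at most $(\beta/n)e^{-x/2}$. Their absolute values are observable.

Fix every coordinate with $|A_i|>2\ell$ at its more likely value. Then maximize the likelihood over the points of $\Theta_\lambda$ that agree with these values, answering arbitrarily if there is none. An error requires one of two events.

* Some $A_i$ exceeds $2\ell$. This has probability at most $2\beta e^{-\ell}\le\delta/2$.
* Some nonzero $x\in\ker\Gamma$ has $|A_i|\le2\ell$ throughout its support and $\sum_ix_iA_i\ge0$.

For a given $x$ of weight $k$, the second event has probability at most
$$\big\{E\big(e^{A_1/2}\mathbf 1_{\{|A_1|\le2\ell\}}\big)\big\}^k\le(4\ell\beta/n)^k.$$
Words in $\ker\Gamma$ have even weight. At most $(2/M)n^k/k!$ of them have weight $k$, because any $k-1$ of their columns determine the value of the last. Since $4\ell\beta=\sqrt{M\delta}/2\le1/2$, the second event has probability at most
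$$\frac2M\{\cosh(4\ell\beta)-1\}\le\frac2M(4\ell\beta)^2=\frac\delta2.$$
Hence $q(\theta,\delta)=0$ on $\Theta$.

**The union is hard.** An estimator at distance less than $D/2$ from $\theta$ recovers $\theta$ by rounding. Under the uniform prior on $\Theta$, the largest possible probability of exact recovery is $\{1-\Phi(-D/2)\}^n$. This tends to $e^{-2\beta}$, which is less than $1-\beta$ because $\beta<1/2$. For large $n$, every estimator therefore satisfies
$$\max_{\theta\in\Theta}P_\theta(|\hat f-\theta|\ge D/2)\ge\beta. \tag{12}$$
Finally, $D/2\ge\sqrt{\log n}$ for large $n$. ∎

### B.6 Proof of Theorem 4

By Jensen's inequality, allowing randomization does not change $\mathcal M_p$ or $\mathcal M_{p'}$.

**The case $p'>2p$.** We may assume that $R=1+\sqrt n\max_\lambda\mathcal M_{p'}(\Theta_\lambda)$ is finite. Choose $f_\lambda$ with $E_\theta|f_\lambda-\theta|^{p'}\le R^{p'}$ on $\Theta_\lambda$. For $i\ge0$, put $\delta_i=2^{-i}/M$ and $\ell_i=\log(4/\delta_i)$. Markov's inequality and Theorem 3(i) provide estimators $g_i$ such that, on the union,
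$$P_\theta(|g_i-\theta|>R_i)\le\alpha_i,\qquad\text{where } R_i=C\ell_i\delta_i^{-1/p'}R\ \text{ and }\ \alpha_i=C\ell_i2^{-i/2}.$$

We combine the confidence levels as in Devroye et al. (2016). Let $\hat\imath$ be the least $i$ such that $|g_i-g_j|\le R_i+R_j$ for all $j\ge i$, with $\hat\imath=0$ if there is none. Let $I$ be the least $i$ such that $|g_j-\theta|\le R_j$ for all $j\ge i$.

Since $\sum_i\alpha_i<\infty$, the index $I$ is almost surely finite. We have $\hat\imath\le I$ and $|g_{\hat\imath}-\theta|\le3R_I$. Also $P_\theta(I=i)\le\alpha_{i-1}$ for $i\ge1$. Therefore
$$E_\theta|g_{\hat\imath}-\theta|^p\le3^p\Big(R_0^p+\sum_{i\ge1}R_i^p\alpha_{i-1}\Big)\le C(p,p',M)\,R^p,$$
where the series converges because $p/p'<1/2$. This proves (3).

**The case $p'<2p$.** Use the construction of Section B.5 with $M=2$, so that the two sets are the parity classes of the cube. Let $N$ be the number of positive $A_i$. It is binomial with mean at most $2\beta$, so $P(N=k)\le(2\beta)^k/k!$.

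The nearest point of a parity class differs from the nearest vertex of the cube in at most one coordinate. For $\theta\in\Theta_\lambda$ we thus have $|f_\lambda-\theta|^2\le D^2(N+1)$. Using $P_\theta(f_\lambda\ne\theta)\le\delta$ and $\beta^2\le\delta$, we obtain
$$E_\theta|f_\lambda-\theta|^{p'}\le D^{p'}\Big\{2^{p'/2}\delta+\sum_{k\ge2}(k+1)^{p'/2}\frac{(2\beta)^k}{k!}\Big\}\le C(p')\,D^{p'}\delta.$$
By (12), $\sqrt n\,\mathcal M_p(\Theta)\ge\beta^{1/p}D/2$.

If (3) held, multiplying it by $\sqrt n/D$ and letting $n\to\infty$ would give
$$\Big\{\frac{\sqrt{2\delta}}{8\log(4/\delta)}\Big\}^{1/p}\le C(p,p')\,\delta^{1/p'}\qquad\text{for all }0<\delta\le\tfrac12.$$
This is false for small $\delta$, because $1/(2p)<1/p'$. ∎
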